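\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\nvalue}{\textsc{NValue}\xspace}
\newcommand{\atmost}{\textsc{AtMostNValue}\xspace}
\newcommand{\atleast}{\textsc{AtLeastNValue}\xspace}
\newcommand{\alldiff}{\textsc{All-Different}\xspace}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\lit}[1]{[\![#1]\!]}

\begin{document}
\title{Compact Decompositions of the \nvalue Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The known decomposition of \nvalue that preserves bound consistency has $\Theta(nd^2)$ constraints for $n$ variables and $d$ values. We give one with $O(nd\log\min(n,d))$ integer constraints of arity at most three. It preserves both bound and range consistency. For bound consistency, we also give a decomposition with $O(n^3\log n)$ constraints, however large $d$ is. For the \atmost half of the constraint, we reduce the time down a search branch from $O(nd^2)$ to the optimal $O(nd)$ by using a specialized propagator. When the permitted number of values is a given integer $k$, we encode \atmost in $O(nd\sqrt{k}\log d)$ clauses on which unit propagation enforces range consistency.
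\end{abstract}

\section{Introduction}

Many problems limit the number of different resources, such as rooms or frequencies, that a solution uses. The global \nvalue constraint expresses this requirement \cite{pachet}. Bessiere, Katsirelos, Narodytska, Quimper and Walsh showed that a solver needs no dedicated algorithm to make it bound consistent, since a decomposition into simple arithmetic constraints does the same pruning \cite{source}. Their decomposition has a constraint for every variable and every interval of values. With $n$ variables and $d$ values, it takes $\Theta(nd^2)$ space and, in its faster form, $O(nd^2)$ time down a branch of the search tree. In a later version of that work, they identify space as the main obstacle to using it, and suggest that it may be inevitable for the space to equal the worst case time \cite{cp10}. We know of no smaller decomposition of \nvalue in the literature with the same pruning.

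We show that almost a factor of $d$ can be saved. Our decomposition has $O(nd\log\min(n,d))$ constraints of arity at most three, which is within a logarithmic factor of the number of variable-value pairs. It achieves range consistency as well as bound consistency. The main new component is a small network that converts the order statistics of some variables into their cumulative counts without losing propagation. For bound consistency, we then remove the dependence on $d$ altogether, using $O(n^3\log n)$ constraints.

We also lower the time needed for \atmost, the half of \nvalue that is NP-hard to make domain consistent. With a specialized propagator, range consistency takes $O(nd)$ time down a branch. When the permitted number of values is a given integer $k$, unit propagation on $O(nd\sqrt{k}\log d)$ clauses achieves it too. For the other half, \atleast, we always save space, but we improve on $O(nd^2)$ time only when $d$ is much larger than $n$.

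\section{Background}

The constraint $\nvalue([X_1,\ldots,X_n],N)$ holds iff the $X_i$ take exactly $N$ different values. The constraints \atmost and \atleast require at most $N$ and at least $N$ values. We assume $n,d\geq2$, $dom(X_i)\subseteq[1,d]$ and $dom(N)\subseteq[1,n]$. The \emph{range} of a variable $Y$ is the interval $[\min(Y),\max(Y)]$ spanned by its domain. Throughout, $m=2^h$ is $\min(n,d)$ rounded up to a power of two.

A \emph{bound support} is a solution of a constraint in which each variable takes a value in its range. A constraint is \emph{bound consistent} (BC) iff both bounds of each variable occur in bound supports, and \emph{range consistent} (RC) iff every domain value does. To treat the two together, we say that a value is \emph{tested} if it is a bound (for BC) or any domain value (for RC). A condition on $Y$ is \emph{entailed} if it holds throughout the range of $Y$.

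A \emph{decomposition} of a constraint $G$ is a set of constraints, possibly over additional variables, whose solutions project onto those of $G$. Our additional variables are integers for which only the two bounds are stored. By RC on a decomposition, we mean that all its constraints are BC and that every value of each $X_i$ has a bound support in the constraints that mention $X_i$. A decomposition \emph{preserves} BC (or RC) if enforcing it on the decomposition and on $G$ gives the same domains for the $X_i$ and $N$, or fails in both cases.

As in \cite{source,cp10}, we measure the total time down one branch of the search tree, and a constraint is woken at most once for each change to one of its variables. Following \cite{cp10}, we assume that channelling is handled optimally. That is, $X_i$ wakes a binary constraint concerning a value, or a window of values, only when a bound of $X_i$ reaches or crosses one of these values. In a solver without this feature, $O(nd^2)$ should be added to our time bounds for integer decompositions.

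\section{\nvalue constraint}

Our main result is the following.

\begin{theorem}\label{t:main}
\nvalue has a decomposition into $O(nd\log m)$ constraints of arity at most three that preserves both BC and RC. Enforcing either on the decomposition takes $O(nd\log m)$ space and $O(ndm\log n)$ time down a branch.
\end{theorem}

The decomposition is the union of those in Theorems~\ref{t:atmost} and~\ref{t:atleast}. Theorem~\ref{t:main} follows from these by the next two lemmas.

\subsection{Splitting the constraint}

The first lemma lets us reason about fixed points alone.

\begin{lemma}\label{l:fix}
Let $\Delta$ be a set of constraints such that (a) every solution of $G$ extends to a solution of $\Delta$, and (b) whenever $\Delta$ is BC (RC) on non-empty domains, so is $G$. Then $\Delta$ is a decomposition of $G$ that preserves BC (RC).
\end{lemma}
\begin{proof}
Applying (b) to singleton domains shows that solutions of $\Delta$ satisfy $G$. Also by (b), $\Delta$ prunes at least as much as $G$. Conversely, take domains on which $G$ is BC (RC), and extend each bound support of $G$ using (a). Give each additional variable the smallest interval containing its values in these extensions. Each bound of an additional variable, and each tested value of an original one, now occurs in an extension, and this extension is a bound support for all of $\Delta$. So these domains are a fixed point of $\Delta$, and propagation from larger domains removes nothing from them. \qed
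\end{proof}

The second lemma is Theorem 2 of \cite{source} in the case of BC. The same argument applies to RC.

\begin{lemma}[adapted from \cite{source}]\label{l:split}
If \atmost and \atleast are both BC (RC), then so is \nvalue.
\end{lemma}
\begin{proof}
If we turn one assignment into another, one variable at a time, the number of values used changes by at most one in each step. A tested value $v$ of $X_i$ occurs in an assignment within the ranges that uses at least $\min(N)$ values, and in one that uses at most $\max(N)$. Some assignment on the way between them uses a number of values in the range of $N$, and it still has $X_i=v$. Similarly, there are assignments using at most $\min(N)$ and at least $\max(N)$ values, so every number in between is attained. \qed
\end{proof}

\subsection{Two facts about ranges}

Let $c(a,b)$ be the number of $X_i$ whose range lies in $[a,b]$, and let $\gamma(a,b)$ be the largest number of these variables with pairwise disjoint ranges. Both are 0 for an empty interval. The \emph{excess} of $[a,b]$ is $c(a,b)-(b-a+1)$. The following classical facts underlie the propagators for \nvalue \cite{beldiceanu,filtering}.

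\begin{lemma}\label{l:pierce}
Some assignment within the ranges uses at most $\gamma(1,d)$ values. If a value $v$ of $X_i$ has no bound support in \atmost, then
\[\gamma(1,v-1)+\gamma(v+1,d)\geq\max(N).\]
\end{lemma}
\begin{proof}
Consider the ranges inside $[a,b]$. Repeatedly take the smallest upper bound of an unassigned range, and assign it to all unassigned ranges containing it. The ranges supplying these bounds are disjoint, so at most $\gamma(a,b)$ values are used. For the second claim, do this on each side of $v$ and assign $v$ to all remaining variables. The result has $X_i=v$ and uses at most $\gamma(1,v-1)+\gamma(v+1,d)+1$ values, so this number exceeds $\max(N)$. \qed
\end{proof}

\begin{lemma}\label{l:hall}
If no assignment within the ranges uses more than $p$ values, then there is a family of disjoint intervals, each of positive excess, whose total excess is at least $n-p$. Each of them has length at most $\min(n,d)$.
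\end{lemma}
\begin{proof}
A matching of variables to values in their ranges has size at most $p$. By the deficiency form of Hall's theorem \cite{ore}, some set $S$ of variables therefore has ranges whose union contains at most $|S|-(n-p)$ values. Split this union into maximal intervals and discard those without positive excess. An interval of positive excess has fewer than $n$ values. \qed
\end{proof}

\section{\atmost constraint}\label{s:atmost}

The decomposition in \cite{source} tests each $X_i$ against each pair of bounds. We test the two bounds separately and connect the tests through a \emph{rank} $R_i\in[1,m]$, the position of $X_i$ among the different values used. As in \cite{source}, we have 0/1 variables $Z_{iv}$ for $X_i\leq v$ and $U_v$ for the use of value $v$, and counters $P_v\in[0,m]$ for the number of values used in $[1,v]$, with $P_0=0$. For all $i$, we post:
\begin{align}
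&Z_{iv}=1\iff X_i\leq v && 0\leq v\leq d\label{e:z}\\
&Z_{iv}=1\iff R_i\leq P_v && 0\leq v\leq d\label{e:rank}\\
&X_i=v\ \rightarrow\ U_v=1 && 1\leq v\leq d\label{e:used}\\
&P_v=P_{v-1}+U_v && 1\leq v\leq d\label{e:prefix}\\
&P_d\leq N\label{e:most}
\end{align}

\noindent\textbf{Running Example.} {\it Let $X_1,X_2,X_3\in[1,2]$, $X_4\in[4,5]$, $X_5\in[3,5]$ and $N\in\{1,2,5\}$. We will see that \atleast removes $N=5$. The range of $X_1$ gives $P_2\geq R_1\geq1$, and that of $X_4$ gives $P_3<R_4\leq P_5\leq N$. Hence $N=2$ and $P_2=P_3=1$. Then $U_3=0$, and $X_5$ loses the value 3.}

\begin{theorem}\label{t:atmost}
The $O(nd)$ constraints \eqref{e:z}--\eqref{e:most} form a decomposition of \atmost that preserves BC and RC. Either takes $O(ndm)$ time to enforce down a branch.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{l:fix}. Every solution extends by giving the additional variables their stated meanings. Now consider a fixed point. If $X_i$ has range $[l,u]$, then $Z_{i(l-1)}=0$ and $Z_{iu}=1$, so both inequalities in
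\begin{equation}\label{e:active}
P_{l-1}<R_i\leq P_u
\end{equation}
are BC. Hence $\min(P_{l-1})<\min(P_u)$ and $\max(P_{l-1})<\max(P_u)$. By \eqref{e:prefix}, both bounds of $P_v$ are non-decreasing in $v$. Following a sequence of disjoint ranges, we get
\[
\min(P_v)\geq\gamma(1,v),\qquad \max(P_v)\leq\max(N)-\gamma(v+1,d).
\]
Thus $\min(N)\geq\gamma(1,d)$, and every value of $N$ has a bound support by Lemma~\ref{l:pierce}. If a tested value $v$ of $X_i$ had none, the same lemma would give $\max(P_v)\leq\min(P_{v-1})$. Then $U_v=0$, and \eqref{e:used} would remove $v$.

The channelling constraints \eqref{e:z} and \eqref{e:used} take $O(nd)$ time in total. Each constraint \eqref{e:rank} or \eqref{e:prefix} is woken $O(m)$ times, and \eqref{e:most} is woken $O(n)$ times, at constant cost. \qed
\end{proof}

\section{Faster decompositions}

We can speed up this decomposition in two ways. The first uses a specialized propagator for \eqref{e:z} and \eqref{e:rank}. The second needs only unit propagation, but requires $N$ to be given in advance.

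\subsection{Following the current bounds}

\begin{theorem}\label{t:lazy}
With a specialized propagator for \eqref{e:z} and \eqref{e:rank}, the decomposition enforces BC or RC on \atmost in $O(nd)$ time down a branch.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{t:atmost} uses \eqref{e:z} and \eqref{e:rank} only through \eqref{e:active} for the current range $[l,u]$ of each $X_i$. We therefore propagate just these two inequalities. We keep $i$ in two doubly linked lists, one woken when $\min(P_{l-1})$ rises and one woken when $\max(P_u)$ falls. Other changes to the $P_v$ cannot destroy BC of \eqref{e:active}, and no other constraint changes $R_i$. When the range of $X_i$ changes, we move $i$ to its new lists and propagate \eqref{e:active} again, in constant time.

We give \eqref{e:prefix} priority, so the bounds of $P_v$ are non-decreasing in $v$ whenever $i$ is moved. Since $l$ only grows, the lower bound that $i$ watches never decreases, even across a move. It strictly increases whenever it wakes $i$, so it does this at most $m$ times. The upper bound is symmetric. Each $i$ thus costs $O(d+m)$. The remaining constraints cost $O(nd+dm)$, and $m=O(\min(n,d))$. \qed
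\end{proof}

This bound is optimal, since a branch can contain $n(d-1)$ separate changes to the bounds of the $X_i$.

\subsection{Decomposition into clauses}

Let $N$ be a given integer $k$. We can assume $k\leq\min(n,d)$. We represent each $X_i$ by literals $\lit{X_i\leq v}$ and $\lit{X_i=v}$, linked by the usual $O(d)$ clauses \cite{ohrimenko}. Writing one constraint \eqref{e:rank} directly as clauses takes $\Theta(k)$ of them. We avoid this by first locating every counter to within about $\sqrt k$. After that, it is enough to compare residues.

\begin{theorem}\label{t:cnf}
For a given integer $k$, $\atmost([X_1,\ldots,X_n],k)$ has a decomposition into $O(nd\sqrt k\log d)$ clauses, each of length at most four, on which unit propagation enforces RC.
\end{theorem}
\begin{proof}
Put $q=\lceil\sqrt k\rceil$, $H=\lceil\log_2d\rceil$, $e=(H+1)q$ and $w=4e+1$. The variables $P_v\in[0,k]$, $R_i\in[1,k]$ and $U_v$ keep their meanings. We represent $P_v$ and $R_i$ by threshold literals and the binary clauses that order them. Thresholds outside a domain are constants. For all $i$, $1\leq v\leq d$ and $0\leq s\leq k$, we post:
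\begin{gather}
\lit{P_{v-1}\geq s}\rightarrow\lit{P_v\geq s}\label{c:mono}\\
\lit{P_{v-1}\geq s}\wedge\lit{P_v\leq s}\rightarrow\neg U_v,\qquad \lit{X_i=v}\rightarrow U_v\label{c:used}
\end{gather}

\emph{Local counts.} Halve $[1,d]$ recursively to get a binary tree of depth $H$, whose intervals we call blocks. For a block $J=[a,b]$, $v\in J$ and $1\leq j\leq q$, let $p^J_{jv}$ mean that at least $j$ values in $[a,v]$ are used. Let $r^J_{ij}$ mean that $X_i\geq a$ and at least $j-1$ values in $[a,X_i-1]$ are used. We take $p^J_{0v}$ to be true for all $v$, and $p^J_{j(a-1)}$ to be false for $j\geq1$. For all these indices and $0\leq s\leq k$, we post:
\begin{gather}
p^J_{(j-1)(v-1)}\wedge\lit{X_i\geq v}\rightarrow r^J_{ij},\qquad
r^J_{ij}\wedge\lit{X_i\leq v}\rightarrow p^J_{jv}\label{c:local}\\
p^J_{jb}\wedge\lit{P_{a-1}\geq s}\rightarrow\lit{P_b\geq s+j}\label{c:add}
\end{gather}

\emph{Comparisons.} The ranks satisfy $2nd$ implications $g\rightarrow A\leq B$, namely
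\[
\lit{X_i\geq v}\rightarrow P_{v-1}+1\leq R_i
\quad\mbox{and}\quad
\lit{X_i\leq v}\rightarrow R_i\leq P_v.
\]
They involve $O(n+d)$ different terms $A$ and $B$, all with values in $[0,k+1]$. For each term $A$ and each residue $\rho$ modulo $4w$, let $T^A_\rho$ mean that $(A-\rho)\bmod 4w<w$. We post:
\begin{equation}
\lit{A\geq s}\wedge\lit{A<s+w}\rightarrow T^A_s\qquad\quad -w\leq s\leq k+1\label{c:res}
\end{equation}
For each implication, we add a Boolean variable $t$ meaning $0\leq B-A<2w$, and post:
\begin{align}
&g\wedge\lit{A\geq s}\rightarrow\lit{B\geq s}&& s\in[0,k+1]\mbox{ a multiple of }e\label{c:coarse}\\
&g\wedge\lit{A\geq s}\wedge\lit{B<s+2w}\rightarrow t&& s\in[0,k+1]\mbox{ a multiple of }w\label{c:close}\\
&t\wedge T^A_\rho\rightarrow\neg T^B_{\rho-w}&&0\leq\rho<4w\label{c:fine}
\end{align}

\emph{Size and soundness.} There are $O(ndqH)$ clauses \eqref{c:local}, $O(dqk)$ clauses \eqref{c:add}, and $O(nd(k/e+w))$ clauses \eqref{c:coarse}--\eqref{c:fine}. The others number $O(nd+(n+d)(k+w))$. The total is $O(ndqH)$. In any solution of \atmost, the stated meanings satisfy all clauses. For \eqref{c:fine}, note that its premises give $(B-\rho)\bmod4w<3w$, whilst $T^B_{\rho-w}$ says that this residue is at least $3w$.

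\emph{Pruning.} Consider a fixed point of unit propagation without conflict, and suppose that a value $v^*$ of some variable has no bound support. By Lemma~\ref{l:pierce}, there are $k$ disjoint ranges that avoid $v^*$. Call these the chosen ranges, and list them from left to right as $[l_j,u_j]$, the range of $X_{i_j}$. Let $f(v)$ be the number of $j$ with $u_j\leq v$.

We first locate the counters. Partition $[1,d]$ into the maximal blocks that contain at most $q$ chosen ranges. At each depth, at most $k/q\leq q$ blocks contain more, and none of these is a leaf. The partition therefore has at most $Hq$ boundaries, and at most $Hq$ chosen ranges cross a boundary. If a part $J=[a,b]$ contains $j\geq1$ chosen ranges, then \eqref{c:local}, applied to them from left to right, derives $p^J_{jb}$. Clauses \eqref{c:add} then enforce $P_{a-1}+j\leq P_b$ on both bounds. For any $v$, at most one part contains both $v$ and $v+1$. So all but $Hq+q=e$ of the chosen ranges lie in parts inside $[1,v]$ or inside $[v+1,d]$. Summing over these parts, and using \eqref{c:mono}, $P_0=0$ and $P_d\leq k$, we get
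\[f(v)-e\leq\min(P_v)\leq\max(P_v)\leq f(v)+e.\]

Now fix $j$. The guards of the two inequalities
\begin{equation}\label{c:pair}
P_{l_j-1}+1\leq R_{i_j}\leq P_{u_j}
\end{equation}
are true, and the two outer terms have ranges inside $[j-e,j+e]$. When $g$ is true, \eqref{c:coarse} gives $\min(B)>\min(A)-e$ and $\max(A)<\max(B)+e$. So all three terms have ranges inside $[x,x+w-1]$, where $x=\max(0,j-2e)$.

Let $A\leq B$ be either inequality in \eqref{c:pair}. Clause \eqref{c:close} with $s=w\lfloor x/w\rfloor$ derives its variable $t$. For $s=\min(A)$, clause \eqref{c:res} derives $T^A_s$, and \eqref{c:fine} derives $\neg T^B_{s-w}$. Since $B\geq s-w$ is entailed, \eqref{c:res} for $B$ derives $B\geq s$. For $s=\max(B)+1$, we similarly derive $T^B_{s-w}$ and then $\neg T^A_s$. Since $A<s+w$ is entailed, we get $A<s$, which is trivial if $s>k+1$. Thus $\min(A)\leq\min(B)$ and $\max(A)\leq\max(B)$.

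Chaining \eqref{c:pair} over $j=1,\ldots,k$ now gives $\min(P_{u_j})\geq j$ and $\max(P_{l_j-1})\leq j-1$. As $v^*$ is in no chosen range, $\min(P_{v^*-1})\geq f(v^*)\geq\max(P_{v^*})$. Clauses \eqref{c:used} remove $v^*$, a contradiction. So the fixed point is RC. In particular, every model of the clauses satisfies \atmost. \qed
\end{proof}

\section{\atleast constraint}\label{s:atleast}

For \atleast, we need the number $C_{ab}$ of variables that take a value in $[a,b]$. By Lemma~\ref{l:hall}, intervals of length at most $m$ suffice. A separate sum for each interval costs $n$ constraints. We instead obtain all counts with the same left end $a$ together, by sorting the variables that lie to the right of $a$. Sorting tells us the value at each position, whereas we want the position of each value. The direct conversion compares every position with every value, which would cancel the saving. We begin with a cheaper one.

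\subsection{Transposing a sorted sequence}

Let $A_0\geq\cdots\geq A_{m-1}$ be integers in $[0,m]$. Their \emph{transpose} is the sequence $B_y=|\{x\mid A_x>y\}|$ for $0\leq y<m$. It is also non-increasing, and
\begin{equation}\label{e:conj}
A_x\leq y\iff B_y\leq x\qquad\quad 0\leq x,y<m.
\end{equation}
The two sequences are the column heights and the row lengths of one staircase. We shear the staircase in $h=\log_2m$ steps to pass from its columns to its diagonals, do the same from its rows, and identify the results.

Let $\nxt_{\ell\beta}(u)$ be the least integer $y\geq u$ whose binary digit of weight $2^\ell$ is $\beta$. It needs only a maximum and a division by a constant:
\[
\nxt_{\ell\beta}(u)=\max\left(u,\ 2^{\ell+1}\left\lfloor\frac{u+(1-\beta)2^\ell}{2^{\ell+1}}\right\rfloor+\beta2^\ell\right).
\]
We introduce variables $A^\ell_s,B^\ell_s\in[0,m]$ for $0\leq\ell\leq h$ and $-m<s<m$. For $s\geq0$, $A^h_s$ is $A_s$ and $B^h_s$ is $B_s$. For $0\leq\ell<h$, $\beta\in\{0,1\}$ and every $s$ for which the variables exist, we post:
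\begin{align}
\nxt_{\ell\beta}(A^\ell_s)&=\nxt_{\ell\beta}(A^{\ell+1}_{s+\beta2^\ell})\label{e:shearA}\\
\nxt_{\ell\beta}(B^\ell_s)&=\nxt_{\ell\beta}(B^{\ell+1}_{s+\beta2^\ell})\label{e:shearB}\\
B^0_{-s}&=A^0_s+s\label{e:diag}
\end{align}
These are $O(m\log m)$ binary constraints. The function $\nxt_{\ell\beta}$ is non-decreasing, and the interval on which it takes a given value can be computed directly. So each constraint can be made BC in constant time.

\begin{lemma}\label{l:transpose}
(a) Every non-increasing sequence, together with its transpose, extends to a solution of \eqref{e:shearA}--\eqref{e:diag}. (b) If these constraints are BC and $0\leq x,y<m$, then $A_x\leq y$ is entailed iff $B_y\leq x$ is, and $A_x>y$ is entailed iff $B_y>x$ is.
\end{lemma}
\begin{proof}
Write $y_{(\ell)}=2^\ell\lfloor y/2^\ell\rfloor$. If the digit of weight $2^\ell$ in $y$ is $\beta$, then $y_{(\ell)}=y_{(\ell+1)}+\beta2^\ell$.

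(a) With $x$ and $y$ running over $[0,m-1]$, set
\[
A^\ell_s=|\{y\mid s+y_{(\ell)}<B_y\}|,\qquad B^\ell_s=|\{x\mid s+x_{(\ell)}<A_x\}|.
\]
For $\ell=h$ and $s\geq0$, these are $A_s$ and $B_s$ by \eqref{e:conj}. Both sets are initial segments, so $A^\ell_s\leq y$ iff $s+y_{(\ell)}\geq B_y$. Hence, if the digit of weight $2^\ell$ in $y$ is $\beta$, then $A^\ell_s\leq y$ iff $A^{\ell+1}_{s+\beta2^\ell}\leq y$. This also holds for $y\geq m$, where both sides are true. Constraint \eqref{e:shearA} follows, and \eqref{e:shearB} is symmetric.

For \eqref{e:diag}, let $s\geq0$. If $s+y<B_y$, then $s+y<m$. Substituting $x=s+y$ and using \eqref{e:conj}, we see that $A^0_s$ counts the $x\in[s,m-1]$ with $x-s<A_x$. The variable $B^0_{-s}$ counts these and all $x\in[0,s-1]$. The case $s<0$ is symmetric.

(b) For a non-decreasing function $F$, BC on $F(Y)=F(Y')$ gives $F(\min(Y))=F(\min(Y'))$ and $F(\max(Y))=F(\max(Y'))$. If the digit of weight $2^\ell$ in $y$ is $\beta$, then $u\leq y$ iff $\nxt_{\ell\beta}(u)\leq y$. So \eqref{e:shearA} makes the conditions
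\[A^\ell_{x-y_{(\ell)}}\leq y\qquad\quad \ell=h,\ldots,0\]
all entailed if one of them is, and likewise for their negations. All these subscripts lie strictly between $-m$ and $m$. The first condition is $A_x\leq y$ and the last is $A^0_{x-y}\leq y$. In the same way, \eqref{e:shearB} links $B_y\leq x$ to $B^0_{y-x}\leq x$. Finally, \eqref{e:diag} with $s=x-y$ links $A^0_{x-y}\leq y$ to $B^0_{y-x}\leq x$. \qed
\end{proof}

\subsection{Counting in all intervals}

For each $a\in[1,d]$, we introduce variables $V_{ai}\in[0,m]$ with the channelling constraints
\begin{equation}\label{e:window}
V_{ai}=\begin{cases}X_i-a&\mbox{if }a\leq X_i<a+m,\\ m&\mbox{otherwise.}\end{cases}
\end{equation}
We divide $V_{a1},\ldots,V_{an}$ into $\lceil n/m\rceil$ groups of size $m$, padding the last with the constant $m$. Each group is put in non-increasing order $A_0,\ldots,A_{m-1}$ by a sorting network. Such networks exist with $O(m\log m)$ comparators \cite{aks}. A comparator is posted as two ternary constraints, which define the minimum and the maximum of its inputs. We then transpose the output using \eqref{e:shearA}--\eqref{e:diag}, so that $m-B_y$ counts the variables of the group that lie in $[a,a+y]$. For $a\leq b\leq d$ and $b-a<m$, we post
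\begin{equation}\label{e:sum}
C_{ab}=\sum_{\mathrm{groups}}(m-B_{b-a})
\end{equation}
as a balanced tree of ternary sums. We call all these constraints the \emph{counting network}. There are $O(n\log m)$ of them for each $a$.

\begin{lemma}\label{l:count}
If the counting network is BC (RC), then $\min(C_{ab})\geq c(a,b)$. If in addition $\max(C_{ab})\leq c(a,b)$, then every $X_i$ with a tested value in $[a,b]$ has its whole range in $[a,b]$.
\end{lemma}
\begin{proof}
Let $y=b-a$. Call a variable of a sorting network \emph{low} if its maximum is at most $y$, and \emph{high} if its minimum exceeds $y$. Mark each input $V_{ai}$ for which the range of $X_i$ lies in $[a,b]$. At each comparator, mark the minimum if at least one input is marked, and the maximum if both are. By induction, all marked variables are low. The marks move as the zeros do when the network sorts a 0/1 sequence. Hence, in a group with $c$ marked inputs, the marked outputs are $A_{m-c},\ldots,A_{m-1}$. Lemma~\ref{l:transpose} gives $\max(B_y)\leq m-c$, which is trivial if $c=0$. Summing over the groups proves the first claim.

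Suppose that $\max(C_{ab})\leq c(a,b)$. Then \eqref{e:sum} forces $B_y=m-c$ in every group. Take an unmarked input $V_{ai}$. Its group has $c<m$, and $A_{m-c-1}$ is high by Lemma~\ref{l:transpose}. Imagine marking $V_{ai}$ too. A comparator has as many marked outputs as marked inputs, so the new marks form a single path from $V_{ai}$ to $A_{m-c-1}$.

We follow this path backwards, showing that each variable on it is high. If the path leaves a comparator through its minimum, which is high, then both inputs are high. If it leaves through its maximum, then the input off the path was already marked, and so is low. BC on the maximum then makes the input on the path high. We conclude that $V_{ai}$ is high. No value of $X_i$ in $[a,b]$ then has a bound support in \eqref{e:window}. \qed
\end{proof}

\subsection{The decomposition}

Following \cite{source}, we count repetitions. The variable $E_v\in[0,n]$ is the number of variables in $[1,v]$ minus the number of different values they take, with $E_0=0$. In addition to the counting network, we post:
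\begin{align}
&E_{v-1}\leq E_v&&1\leq v\leq d\label{e:emono}\\
&E_{a-1}+C_{ab}-(b-a+1)\leq E_b&&1\leq a\leq b\leq d,\ b-a<m\label{e:excess}\\
&N+E_d\leq n\label{e:least}
\end{align}

\noindent\textbf{Running Example.} {\it Here $m=8$. As $X_1,X_2,X_3\in[1,2]$, three inputs of the network for $a=1$ are at most 1. Sorting gives $A_5\leq1$, and transposing gives $B_1\leq5$. Hence $C_{12}\geq3$ and $E_5\geq E_2\geq1$. Constraint \eqref{e:least} removes $N=5$.}

\begin{theorem}\label{t:atleast}
The counting network and \eqref{e:emono}--\eqref{e:least} form a decomposition of \atleast into $O(nd\log m)$ constraints that preserves BC and RC. Either takes $O(ndm\log n)$ time to enforce down a branch.
\end{theorem}
\begin{proof}
We again apply Lemma~\ref{l:fix}. Every solution extends by the stated meanings and Lemma~\ref{l:transpose}(a). Consider a fixed point. By Lemma~\ref{l:count} and \eqref{e:excess}, each bound of $E_b$ exceeds the corresponding bound of $E_{a-1}$ by at least the excess of $[a,b]$. With \eqref{e:emono}, this shows that $\min(E_d)$ is at least the total excess of any family of disjoint intervals of length at most $m$. By \eqref{e:least},
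\begin{equation}\label{e:total}
\mbox{any such family has total excess at most }n-\max(N).
\end{equation}
By Lemma~\ref{l:hall}, some assignment within the ranges therefore uses at least $\max(N)$ values. It supports every value of $N$.

Suppose that a tested value $v$ of $X_i$ has no bound support. Replace the range of $X_i$ by $\{v\}$ and apply Lemma~\ref{l:hall} with $p=\min(N)-1$. We get a family whose total excess after the replacement is at least $n-\min(N)+1$. By \eqref{e:total}, the replacement must have raised the excess of some interval $[a,b]$ in the family. This interval contains $v$ but not the whole range of $X_i$. Its excess rose by one, and that of the other intervals did not change.

Return to the original ranges. Let $\xi$ be the excess of $[a,b]$, and let $\lambda$ and $\mu$ be the total excesses of the intervals of the family to its left and to its right. Then $\lambda+\xi+\mu\geq n-\min(N)$. The intervals on the left give $\min(E_{a-1})\geq\lambda$, and those on the right give $\max(E_b)\leq n-\min(N)-\mu$. By \eqref{e:excess},
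\[
\max(C_{ab})\leq(b-a+1)+n-\min(N)-\mu-\lambda\leq(b-a+1)+\xi=c(a,b).
\]
Lemma~\ref{l:count} now puts the whole range of $X_i$ in $[a,b]$, a contradiction.

Each constraint \eqref{e:window} takes $O(m)$ time down the branch, including the removal of values inside its window. The $O(nd\log m)$ sorting and transposing constraints have domains $[0,m]$, so each is woken $O(m)$ times at constant cost. Each of the $O(dm)$ trees \eqref{e:sum} has $O(\log n)$ levels, and the domain sizes on a level add up to $O(n)$. Finally, each of the $O(dm)$ constraints \eqref{e:emono}--\eqref{e:least} is woken $O(n)$ times. The total is $O(ndm\log n)$. \qed
\end{proof}

This completes the proof of Theorem~\ref{t:main}. When $n\geq d$, its time bound exceeds the $O(nd^2)$ of \cite{source} by a logarithmic factor. A specialized propagator for the counts removes this factor. For each $[a,b]$, it maintains the number of $i$ with $\max(V_{ai})\leq b-a$ and uses it as a lower bound on $C_{ab}$. Each unit decrease of a maximum updates one such number. The first time the number reaches $\max(C_{ab})$, one scan forces all the other $V_{ai}$ above $b-a$. This gives both conclusions of Lemma~\ref{l:count}, and hence BC or RC on \nvalue in $O(nd)$ space and $O(ndm)$ time down a branch.

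\section{Large domains}

When values represent times or frequencies, even a size linear in $d$ may be too large. For BC, we can let the variables themselves select the parts of the domain on which we reason.

\begin{theorem}\label{t:large}
For every $d$, \nvalue has a decomposition into $O(n^3\log n)$ constraints of arity at most three that preserves BC. For \atmost, $O(n^2)$ constraints suffice.
\end{theorem}
\begin{proof}
We treat the two halves separately and apply Lemmas~\ref{l:fix} and~\ref{l:split}. Each equivalence or implication between two inequalities below is posted as two ternary constraints sharing a 0/1 variable. In both halves, solutions extend by the stated meanings.

\emph{\atmost.} Let $R_i\in[1,n]$ be the rank of $X_i$. Let $Y_j$ be the $j$th smallest value used, or $d+1$ if there is none. For $1\leq i,j\leq n$, we post
\[
R_i\leq j\iff X_i\leq Y_j,\qquad R_i\geq j\iff X_i\geq Y_j,\qquad R_i\leq N.
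\]
At a fixed point, let $X_{i_1},\ldots,X_{i_g}$ have disjoint ranges $[l_j,u_j]$, listed from left to right. If $R_{i_j}\geq j$ is entailed, then $\max(Y_j)\leq u_j$. For $j<g$, this is less than $l_{j+1}$, so $R_{i_{j+1}}\geq j+1$ is entailed. By induction, $\min(N)\geq g$. Hence $\min(N)\geq\gamma(1,d)$, and the bounds of $N$ have supports.

Suppose that a bound $v$ of $X_i$ has no bound support. By Lemma~\ref{l:pierce}, we can choose the ranges to avoid $v$, with $g=\max(N)$. Starting from $R_{i_g}\leq g$, the symmetric induction gives $\min(Y_j)\geq l_j$ for all $j\leq g$. Let $j$ of the ranges lie to the left of $v$. If $v=\min(X_i)$, then $R_i>j$ is entailed. So $j<g$ and $\min(X_i)\geq\min(Y_{j+1})>v$, which is impossible. If $v=\max(X_i)$, then $R_i\leq j$ is entailed. So $j\geq1$ and $\max(X_i)\leq\max(Y_j)<v$, which is also impossible.

\emph{\atleast.} For each of the $2n$ pairs $\omega=(j,\sigma)$ with $1\leq j\leq n$ and $\sigma\in\{0,n\}$, we introduce an origin and shifted variables:
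\[
K_\omega=\sigma+2n\left\lfloor\frac{X_j-\sigma-1}{2n}\right\rfloor,\qquad X^\omega_i=X_i-K_\omega\quad(1\leq i\leq n).
\]
On the $X^\omega_i$, we post a copy of the constraints of Section~\ref{s:atleast} with $d$ replaced by $2n$, except that $E^\omega_0$ is not fixed to 0. Constraint \eqref{e:window} and Lemma~\ref{l:count} apply unchanged to variables that may lie outside $[1,2n]$. The variable $E^\omega_y$ now means the number of repetitions among all values up to $K_\omega+y$. For $y,y'\in[0,2n]$ with $y\equiv y'\pmod n$, we join the copies by
\begin{equation}\label{e:join}
K_\omega+y\leq K_{\omega'}+y'\ \rightarrow\ E^\omega_y\leq E^{\omega'}_{y'}.
\end{equation}
The copies have $O(n^3\log n)$ constraints in total, and there are $O(n^3)$ joins.

We make two observations at a fixed point. First, let an interval $[a,b]$ of length at most $n$ contain the range of some $X_j$, and let $K$ be the largest multiple of $n$ below $a$. Then $[a,b]\subseteq[K+1,K+2n]$, so $K_\omega$ is fixed to $K$ for $\omega=(j,K\bmod2n)$. The bounds of each $X^\omega_i$ are those of $X_i$ minus $K$. Lemma~\ref{l:count} and \eqref{e:excess} thus apply to $[a,b]$ in this copy.

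Second, let $K_\omega$ and $K_{\omega'}$ be fixed, and let $K_\omega+y\leq K_{\omega'}+y'$ for arbitrary $y,y'\in[0,2n]$. Then a chain of BC inequalities leads from $E^\omega_y$ to $E^{\omega'}_{y'}$. If $K_\omega+y\geq K_{\omega'}$, we use \eqref{e:join} to reach the same position in copy $\omega'$, which is possible as both origins are multiples of $n$. Otherwise, we use \eqref{e:emono} to round $y$ up to a multiple of $n$, and \eqref{e:join} to reach $E^{\omega'}_0$. In both cases, \eqref{e:emono} completes the chain.

The proof of Theorem~\ref{t:atleast} needs only the families supplied by Lemma~\ref{l:hall}. Each interval in such a family has positive excess after at most one range is replaced. It thus has length at most $n$ and contains at least one original range. The first observation provides a copy for each interval, and the second connects consecutive intervals. The chain starts at a non-negative variable and ends with \eqref{e:emono} and \eqref{e:least} in the last copy. These are all the inequalities used in that proof, so \atleast is BC. \qed
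\end{proof}

Theorem~\ref{t:large} bounds the number of constraints. We do not claim that the propagation time is independent of $d$.

\section{Other related work}

Beldiceanu gave propagators for \nvalue based on disjoint intervals and on matchings \cite{beldiceanu}. Bessiere \emph{et al.} compared further propagators and studied the split into \atmost and \atleast \cite{filtering}. The closest work to ours is \cite{source,cp10}. Our variables $P_v$ and $E_v$ correspond to their counters for the intervals $[1,v]$. What we replace is the layer of $\Theta(nd^2)$ constraints that connects these counters to the $X_i$. Range consistency is obtained there too, in $O(nd^2)$ time for \atmost and $O(nd^3)$ time for \atleast. Their earlier decomposition of \alldiff has a similar layer, and already restricts it to intervals of length at most $n$ \cite{alldiff}. For domain consistency, no polynomial size decomposition into clauses exists, even for \alldiff \cite{circuit}.

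Several of our tools come from other settings. E\'en and S\"orensson showed that Boolean sorting networks preserve propagation on a cardinality constraint \cite{een}. The marking argument in Lemma~\ref{l:count} is this property applied at each threshold of an integer network. Constraints \eqref{e:shearA} and \eqref{e:shearB} are wired like a barrel shifter, and composing shears is a familiar way to rotate an image \cite{paeth}. Listing the used values in an array, as in Theorem~\ref{t:large}, is a standard modelling device. Splitting a unary counter into a quotient and a remainder is the idea of the modulo totalizer \cite{ogawa}. In Theorem~\ref{t:cnf}, the preliminary local counts are what allow us to work with residues without losing pruning.

\section{Conclusions}

Bound and range consistency on \nvalue can be achieved with $O(nd\log\min(n,d))$ integer constraints of arity at most three, and bound consistency with $O(n^3\log n)$. Space quadratic in $d$ is therefore not an inherent cost of decomposing this constraint. For \atmost, we also obtained optimal time down a branch with a specialized propagator, and $O(nd\sqrt k\log d)$ clauses when the bound $k$ is given.

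These results are asymptotic, and we have not evaluated them experimentally. An implementation would use Batcher's sorting networks \cite{batcher} in place of those of \cite{aks}, at the cost of one more logarithmic factor. We have not proved a lower bound on size, and we leave open whether a decomposition with efficient propagation can match the linear space of a dedicated propagator. It would also be interesting to extend Theorem~\ref{t:cnf} to a variable $N$ and to the whole \nvalue constraint.

\end{document}
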